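# Lower bounds for exact filtering in persistent Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a persistent causal tree with $N$ hidden variables, exact smoothing over $M$ time slices takes $O(NM)$ operations. Filtering by restarting the smoother in every slice takes $O(NM^2)$. We determine how far this can be improved when each hidden variable has a noisy sensor. Let $\kappa$ be the number of subtrees containing the root. For almost all parameters and evidence, we prove that the optimal cost of slice $t$ for an exact online filter in real arithmetic is $\min(t,\kappa)$, up to factors polynomial in $N$. On complete binary trees, restarting is optimal within a constant factor for exponentially many slices. We then treat arbitrary algorithms, assuming the randomized Strong Exponential Time Hypothesis. On binary trees with $O(\log M)$ variables, computing all filtering posteriors to $O(\log^2M)$ bits takes essentially quadratic time. This holds offline, in an explicit Gaussian model, on evidence sampled from that model. The precision is optimal, since $o(\log^2M)$ bits can be obtained there in time $M^{1+o(1)}$.

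## 1 Introduction

Many monitored systems have faults that remain once they appear and that cause further faults downstream. An operator of such a system asks two kinds of questions. *Smoothing* asks, after the fact, when each component failed. *Filtering* asks, after every new observation, whether a component has failed yet. In a Hidden Markov Model the standard algorithms for the two tasks cost about the same.

Šingliar and Dash [15] modeled these systems as Dynamic Bayesian Networks (DBNs) with persistent variables. By replacing each variable with its changepoint, they obtained an $O(NM)$ smoother for trees. Their method is not incremental, so an exact filter built from it spends $O(Nt)$ operations on slice $t$. They left open how persistence could be exploited for exact filtering, and pointed to a slice-to-slice algorithm on $3^N$ configurations as a possibility. One would like a filter that is both polynomial in $N$ and linear in $M$, as their smoother is.

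In this paper we rule out such a filter in two models of computation. Every hidden variable has a sensor, and $\kappa$ counts the subtrees that contain the root.

- **Online filters in real arithmetic.** For almost all parameters and evidence, slice $t$ needs at least $\min(\lfloor (t-1)/N\rfloor,\kappa)$ operations. On a complete binary tree it needs $\Omega(Nt)$ for $2\le t\le 2^{N/2}/(2N)$. These bounds are unconditional and allow unlimited precomputation (Theorem 2).
- **Arbitrary algorithms.** Under the randomized Strong Exponential Time Hypothesis (SETH), time $M^{2-\varepsilon}\operatorname{poly}(N,b)$ does not suffice for $b$-bit filtering on any efficiently constructible family of trees with $\log\kappa/\log N\to\infty$. The algorithm may see all the evidence in advance, and the evidence is drawn from the model (Theorem 3 and Corollary 4).
- **Tightness.** Exact filtering is possible with $O(N^2\kappa)$ operations per slice. In our hard model on binary trees, the precision of order $\log^2M$ used by the lower bound cannot be reduced (Propositions 5 and 6).

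Earlier work on related models gives algorithms. Raghavan and Veeravalli [13] give an exact recursion for a change that travels down a chain. Amini and Nguyen [2, 3] study changepoints coupled by shared sensors. They meet the same choice between a per-slice cost linear in $t$ and one exponential in $N$, and turn to a factored approximation, as Boyen and Koller [6] do for general DBNs. We know of no published superlinear time lower bound for filtering in these models.

Several of our tools are borrowed. Counting precomputed parameters is the Motzkin–Belaga argument for polynomial evaluation [7, Chapter 5]. Codes are used in [8] to bound the dimension of sums of rank-one tensors. Undoing a sequence by running it backwards is familiar from iterated integrals [9]. Worst-case to average-case reductions by interpolation go back to Lipton [11], with Gaussian inputs treated in [1] and fine-grained problems in [5]. SETH-hardness of high-precision kernel computations appears in [4].

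Section 2 sets up the notation and an algebraic lemma used in both lower bounds. Section 3 treats online filters and Section 4 arbitrary algorithms. Section 5 gives the upper bounds, and Section 6 concludes.

## 2 Notation and cascades

The hidden part of the prototype is a tree on a set $V$ of $N\ge2$ nodes, directed away from a root $r$. Node $v$ has $c_v$ hidden children, and $n$ nodes have none; we call these the leaves. Upper indices on variables and weights denote time. Logarithms are binary unless written $\ln$.

Each $X_v$ is binary, starts *off*, and stays *on* once it has fired. If it is still off, it fires with probability $p_v$ when its parent is on in the current slice, and with probability $q_v$ otherwise. The root fires with probability $p_r$, and we set $q_r=p_r$. These *hazards* lie in $[0,1)$ and do not depend on time.

Each $X_v$ has an observed non-persistent child $O_v$, its sensor. The evidence enters through the likelihood ratios

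$$\lambda_v^t=\frac{P(O_v^t\mid X_v^t=1)}{P(O_v^t\mid X_v^t=0)}\in(0,\infty).$$

For the lower bounds we ask a filter for only one number per slice,

$$\pi_t=P(X_r^t=0\mid O^{1:t}).$$

Let $\mathcal R$ be the family of subsets of $V$ that are closed under taking parents, including $\emptyset$, and let $\kappa=|\mathcal R|-1$. A chain has $\kappa=N$, and every tree has $\kappa\ge2^n$.

### 2.1 The cascade polynomial

A *cascade* has $p_v=p\in(0,1)$ for all $v$, and $q_v=0$ for $v\ne r$. As in [15], let $j_v\in\{0,\dots,t\}$ be the number of slices, among the first $t$, in which $v$ is off. In a cascade, $j$ is *monotone*: $j_v\ge j_{\mathrm{pa}(v)}$.

The prior probability of a monotone $j$ is $\prod_v(1-p)^{j_v-j_{\mathrm{pa}(v)}}p^{[j_v<t]}$, where $j_{\mathrm{pa}(r)}=0$ and brackets denote an indicator. Define

$$g_v^s=\frac{(1-p)^{(1-c_v)s}}{\lambda_v^1\cdots\lambda_v^s},\qquad Z_t(g)=\sum_{j\text{ monotone}}\ \prod_v p^{[j_v<t]}\,g_v^{j_v}.\tag{1}$$

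The posterior probability of $j$ is proportional to its term in $Z_t$. The root is off only when all nodes are off, so

$$\pi_t=\frac{\prod_v g_v^t}{Z_t(g)}.\tag{2}$$

Every positive array $g$ with $g^0=\mathbf 1$ comes from exactly one sequence of ratios. The polynomial $Z_t$ is homogeneous of degree $N$, and we will also evaluate it at arrays with negative entries.

### 2.2 Slices as operators

Consider vectors indexed by $\mathcal R$, with basis $e_S$. Put $D_ve_S=e_{S\cup\{v\}}$ if $v\notin S$ and $S\cup\{v\}\in\mathcal R$, and $D_ve_S=0$ otherwise. For a weight vector $a\in\mathbb R^V$ let

$$U(a)=\prod_v(I+a_vD_v),$$

where parents act before their children. Write $W(a^0,\dots,a^{k-1})=U(a^{k-1})\cdots U(a^0)e_\emptyset$. Expanding the products gives

$$W(a^0,\dots,a^{k-1})_S=\sum_{\substack{j:S\to\{0,\dots,k-1\}\\ \text{monotone}}}\ \prod_{v\in S}a_v^{j_v},\tag{3}$$

and therefore

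$$Z_t(g)=\sum_{S\in\mathcal R}W(pg^0,\dots,pg^{t-1})_S\prod_{v\notin S}g_v^t.\tag{4}$$

**Lemma 1.** *Let $a\in\mathbb R^V$.*

*(a) If $a_r=0$, then $U(a)^{-1}$ is a product of $N-1$ operators $U(\cdot)$.*

*(b) There is a product of $N$ operators $U(\cdot)$ that acts on each vector $w$ with $w_\emptyset=1$ by adding $\prod_{v\in S}a_v$ to $w_S$ for every nonempty $S\in\mathcal R$.*

*All weights used are $0$ or $\pm a_v$.*

*Proof.* Since $D_v^2=0$, the inverse of $I+a_vD_v$ is $I-a_vD_v$. This is itself an operator $U(\cdot)$, with a single nonzero weight. Applying these inverses in reverse order proves (a).

For (b), let $a'$ be $a$ with its root entry set to zero. Then $U(a)=U(a')(I+a_rD_r)$, so

$$U(a)U(a')^{-1}=I+a_rU(a')D_rU(a')^{-1}.$$

By (a), the left side is a product of $N$ operators. No operator $U(\cdot)$ changes the coefficient of $e_\emptyset$, and $D_r$ reads only that coefficient. The vector added to $w$ is thus $a_rU(a')e_{\{r\}}$, which has the stated entries. ∎

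## 3 Online filtering

An *exact online filter* is a deterministic program with real registers, real constants, comparisons and the operations $+,-,\times,\div$. It receives $\lambda^t$ and must output $\pi_t$ before it receives $\lambda^{t+1}$. The program may be tailored to the tree and the hazards. The *cost of slice $t$* is the number of arithmetic operations between the arrival of $\lambda^t$ and the output of $\pi_t$. Memory and all other work are free.

**Theorem 2.** *Fix a tree. For every cascade on it, and also for Lebesgue-almost every choice of hazards, the following holds. For every exact online filter, every $t\ge2$ and almost every sequence of ratios, slice $t$ costs at least*

$$\max\Big\{\min\big((n+1)(t-1),\,2^{n-1}\big),\ \min\big(\lfloor (t-1)/N\rfloor,\,\kappa\big)\Big\}.$$

If every internal node has at least two hidden children, then $n>N/2$, and the bound is at least $Nt/4$ for $2\le t\le2^{N/2}/(2N)$. Throughout this range, restarting the smoother of [15] is optimal within a constant factor. When the ratios have a density, as with Gaussian sensors, the bound holds with probability one on evidence drawn from the model.

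### 3.1 The rank of the weight map

Let $\rho_k$ be the largest rank attained by the Jacobian of the polynomial map $(a^0,\dots,a^{k-1})\mapsto W$. This rank is attained almost everywhere. We show that

$$\rho_k\ge\min(\lfloor k/N\rfloor,\kappa)\qquad\text{and}\qquad\rho_k\ge\min\big((n+1)k,\,2^{n-1}\big).\tag{5}$$

**The first bound.** Choose $m=\min(\lfloor k/N\rfloor,\kappa)$ distinct nonempty sets $S_i\in\mathcal R$. For each of them apply Lemma 1(b) with weight $\omega_i$ at the root, $1$ on the rest of $S_i$, and $0$ elsewhere. Fill the remaining slices with zeros. Then $W_S=\sum_i\omega_i[S\subseteq S_i]$ for $S\ne\emptyset$. On the coordinates $S_1,\dots,S_m$, ordered by size, this is a unitriangular linear map of $\omega$. It has rank $m$.

**The second bound.** Let $J$ be the set of internal nodes. For a leaf $i$, the suffix sums $z_i^s=\sum_{s'\ge s}a_i^{s'}$ are free parameters. For $\delta\neq0$, give weight $\delta^s$ (a power) at time $s$ to every node of $J\setminus\{r\}$, and weight $\omega_s\delta^{-(|J|-1)s}$ to the root. For a set $A$ of leaves, Equation 3 becomes

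$$W_{J\cup A}=\sum_{j\text{ monotone on }J}\omega_{j_r}\,\delta^{\sum_{v\in J}(j_v-j_r)}\prod_{i\in A}z_i^{j_{\mathrm{pa}(i)}}.$$

This is a polynomial in $\delta$. At $\delta=0$ only constant $j$ survive, and these $2^n$ coordinates form the tensor

$$\sum_{s=0}^{k-1}\omega_s\bigotimes_{i=1}^n(1,z_i^s).\tag{6}$$

A Jacobian minor in $(\omega,z)$ that is nonzero at $\delta=0$ stays nonzero for small $\delta$. So $\rho_k$ is at least the rank of (6) at any point.

A shortened Hamming code in $\{0,1\}^n$ has minimum distance at least 3 and at least $2^n/(2n)$ words. Set all $\omega_s=1$, and let as many of the $z^s$ as possible be distinct codewords. Use the basis $f_0=(1,0)$, $f_1=(1,1)$ in each factor.

The derivative of (6) in $\omega_s$ is the basis tensor indexed by $z^s$. The derivative in $z_i^s$ replaces the $i$th factor of that tensor by $f_1-f_0$. These $n+1$ derivatives span the basis tensors indexed by the Hamming ball of radius one around $z^s$. Balls around distinct codewords are disjoint, so the rank is at least $(n+1)\min(k,2^n/(2n))$. This proves (5).

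### 3.2 From rank to operations

Write $x=\lambda^{1:t-1}$ for the past evidence and $\pi_t(x,y)$ for the output when $\lambda^t=y$. In a cascade, Equations 1–4 give

$$\frac1{\pi_t(x,y)}=\sum_{S\in\mathcal R}W(a^0,\dots,a^{t-2},\mathbf 1)_S\prod_{v\in S}p(1-p)^{c_v-1}y_v,\qquad a_v^s=\frac{g_v^s}{g_v^{t-1}}.$$

The map $x\mapsto(a^0,\dots,a^{t-2})$ is a diffeomorphism of positive orthants, and $U(\mathbf1)$ is invertible. The coefficients of this polynomial in $y$ therefore have generic Jacobian rank $\rho_{t-1}$ in $x$. Its values at $\kappa+1$ generic points $y_{(0)},\dots,y_{(\kappa)}$ are an invertible linear image of the coefficients. Hence the map

$$x\mapsto\big(\pi_t(x,y_{(0)}),\dots,\pi_t(x,y_{(\kappa)})\big)\tag{7}$$

has generic rank $\rho_{t-1}$.

For general hazards, a minor of (7) is a rational function of the hazards, $x$ and the $y_{(i)}$. It is defined at the cascade hazards, where some minor of order $\rho_{t-1}$ is not identically zero. So (7) has generic rank at least $\rho_{t-1}$ for almost all hazards, simultaneously for all $t$.

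Now fix such hazards, or a cascade, and fix a filter. The filter has countably many computation paths up to the output of $\pi_t$. Almost every input therefore follows a path whose set of inputs has positive measure. Along such a path the filter evaluates a rational function. This function equals $\pi_t$ on a set of positive measure, and hence identically.

Suppose that $k$ operations on the path involve $y=\lambda^t$, directly or through earlier results. All of them count towards the cost of slice $t$, and each has at most one operand that does not involve $y$. Since the output involves $y$,

$$\pi_t(x,y)=\Phi\big(\psi_1(x),\dots,\psi_k(x),y\big)$$

for some rational functions $\Phi$ and $\psi_i$. At generic points the chain rule bounds the rank of (7) by $k$. Thus $k\ge\rho_{t-1}$, and (5) completes the proof of Theorem 2. ∎

## 4 Arbitrary algorithms

Theorem 2 does not cover algorithms that round, manipulate bits, or process many slices in a batch. Batching can defeat arguments of that kind, as fast multipoint evaluation of polynomials shows. We now allow all of these.

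In *$b$-bit filtering*, where $b\ge\log(NM)+4$, an algorithm receives the model and all $NM$ ratios at once. Hazards are rationals of $O(b)$ bits. Ratios are floating-point numbers with $2b$ significant bits and $O(b)$-bit exponents. The algorithm must output all of $\pi_1,\dots,\pi_M$ within $2^{-b}$. Rounding real ratios to this format changes each posterior probability by a relative error of at most $2^{-b}$.

The *reference model* for a tree and a horizon $M$ is the cascade with $p=1/M$ and Gaussian sensors $O_v^t\sim\mathcal N(X_v^t,M)$, where $M$ is the variance. It is the usual discretization of a system with unit failure rates, observed in white noise for one unit of time. An algorithm *succeeds on the reference model* if it solves $b$-bit filtering with probability at least $1-1/(20N)$ on evidence sampled from that model.

The *Orthogonal Vectors* problem asks, given $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\{0,1\}^d$, whether some $\alpha_i$ is orthogonal to some $\beta_k$. We use the following result [16]. Randomized SETH implies that for each $\varepsilon>0$ there is a $c$ such that no randomized algorithm solves this problem for $d=\lceil c\log m\rceil$ in time $O(m^{2-\varepsilon})$.

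**Theorem 3.** *There are an absolute constant $C$ and a randomized reduction with the following property. The reduction takes any tree and an Orthogonal Vectors instance with $d\le\frac14\log\kappa$. Let $M=2Nm$ and $b\ge CN(N+\log M)$. The reduction makes $N+1$ calls to a $b$-bit filter and uses $M\operatorname{poly}(b)$ additional time. If the filter succeeds on the reference model, the answer is correct with probability at least $2/3$.*

The proof occupies Sections 4.1–4.3.

### 4.1 Testing one pair of vectors

Call directed paths *incomparable* if no node of one equals, or is an ancestor of, a node of another. We first find pairwise incomparable paths $P_1,P_2,\dots$ that avoid the root and satisfy

$$\prod_i(|P_i|+1)^2\ge\kappa,\tag{8}$$

where $|P_i|$ counts nodes.

Let $\mu(v)$ count the parent-closed subsets of the subtree at $v$, including the empty set. Then $\mu(v)=1+\prod_u\mu(u)$, with the product over the children of $v$. Let $\sigma(v)\ge2$ be the largest value of $\prod_i(|P_i|+1)$ over incomparable paths in that subtree. We show by induction that $\mu(v)\le\sigma(v)^2/2$.

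Descend from $v$ to the first node that does not have exactly one child, and let $L$ be the number of nodes visited. If the last node is a leaf, then $\mu(v)=L+1\le\sigma(v)\le\sigma(v)^2/2$. Otherwise it has at least two children $u$. Then $\sigma(v)\ge L+1$ and $\sigma(v)\ge\prod_u\sigma(u)\ge4$, so

$$\mu(v)=L+\prod_u\mu(u)\le\sigma(v)+\sigma(v)^2/4\le\sigma(v)^2/2.$$

Since $\kappa$ is the product of $\mu$ over the children of the root, (8) follows.

Keep only the top $2^{d_i}-1$ nodes of $P_i$, where $d_i=\lfloor\log(|P_i|+1)\rfloor\ge\frac12\log(|P_i|+1)$. By (8), $\sum_id_i\ge\frac14\log\kappa\ge d$. Pad the vectors with zeros to this dimension, and assign $d_i$ coordinates to path $P_i$.

We now encode a vector $\alpha$ by weights $a=a(\alpha)$, and a vector $\beta$ by weights $y=y(\beta)$. The quantity of interest is

$$F(a,y)=\sum_{S\in\mathcal R}\ \prod_{v\in S}a_v\prod_{v\notin S}y_v.$$

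On nodes above the paths, which include the root, set $a=1$ and $y=0$. On all other nodes outside the paths, set $a=0$ and $y=1$. A set $S$ with a nonzero term then consists of the nodes above the paths and an initial segment of each path. So $F$ is a product over the paths.

Take a path with coordinate set $Q$ and $L=2^{|Q|}-1$ nodes. List the subsets of $Q$ as $Q_0=\emptyset,Q_1,\dots,Q_L=Q$, and put

$$A_l=\prod_{e\in Q_l}(-1)^{\alpha(e)},\qquad Y_l=\prod_{e\in Q\setminus Q_l}(2-\beta(e)).$$

Give the $l$th node the weights $a=A_l/A_{l-1}$ and $y=Y_{l-1}/Y_l$. Because $A_0=Y_L=1$, the segment of length $l$ contributes $A_lY_l$. Summing over $l$ and multiplying over the paths,

$$F(a(\alpha),y(\beta))=\prod_e\big((-1)^{\alpha(e)}+2-\beta(e)\big).\tag{9}$$

A factor is $0$ if $\alpha(e)=\beta(e)=1$, and is $1$, $2$ or $3$ otherwise. Thus $F$ is a nonnegative integer, positive exactly when $\alpha$ and $\beta$ are orthogonal. Also $|a_v|\le1$ and $|y_v|\le N$.

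### 4.2 Testing all pairs with signed weights

We build an array $h^0,\dots,h^M$ with $h^0=0$. Recall from Equation 4 that slice $s$ acts by $U(ph^s)$.

In slices $1,\dots,Nm$, apply Lemma 1(b) to $a(\alpha_1),\dots,a(\alpha_m)$ in turn. Afterwards $W_S=\sum_i\prod_{v\in S}a_v(\alpha_i)$ for all $S\ne\emptyset$.

Next, spend $N$ slices on each $\beta_k$. In the first of them, at time $t_k$, put $h^{t_k}=y(\beta_k)$. Since $y_r=0$, Lemma 1(a) lets the other $N-1$ slices undo its effect on $W$. Every query therefore meets the same vector $W$, and Equation 4 gives

$$Z_{t_k}(h)=\sum_{i=1}^mF\big(a(\alpha_i),y(\beta_k)\big).\tag{10}$$

The term $S=\emptyset$ vanishes on both sides because $y_r=0$. With $p=1/M$, all entries of $h$ have absolute value at most $M$. An orthogonal pair exists exactly when one of the integers (10) is positive.

### 4.3 Evidence drawn from the model

The array $h$ is not valid evidence. We recover (10) from small perturbations of a sample.

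Draw evidence from the reference model and form $g$ by Equation 1. Here $\ln\lambda_v^s=(O_v^s-\frac12)/M$. Given the hidden trajectory, $\ln g_v^s$ is Gaussian with mean $O(N)$ and variance at most 1. So for a suitable $\Lambda=\Theta(N+\log M)$, with probability at least $0.99$ the array $g$ lies in the box

$$\mathcal B=[2^{-\Lambda},2^\Lambda]^{NM}.$$

Let $\eta=2^{-C_1\Lambda}$, where $C_1$ is a large constant. We call the filter on the ratios corresponding to

$$g+x\eta h,\qquad x=0,1,\dots,N.\tag{11}$$

For $g\in\mathcal B$, all entries of these arrays lie in $[2^{-\Lambda-1},2^{\Lambda+1}]$, and their slice 0 is $\mathbf1$. They are therefore valid evidence.

**The calls succeed.** Given the hidden trajectory, $g$ has a density $f$ with

$$\ln f(g)=\text{const}-\sum_{v,s}\ln g_v^s-\sum_{v,s}\frac{(O_v^s-X_v^s)^2}{2M},$$

where

$$O_v^s=\tfrac12+M(1-c_v)\ln(1-p)-M(\ln g_v^s-\ln g_v^{s-1}).$$

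On the enlarged box, every partial derivative of $\ln f$ has absolute value $2^{O(\Lambda)}$. The shifts in (11) have $\ell_1$ norm at most $N^2M^2\eta$. For large $C_1$ it follows that

$$f(g+x\eta h)\ge f(g)/2\qquad\text{for all }g\in\mathcal B.$$

Averaging over hidden trajectories gives the same inequality for the unconditional density. So the probability that $g\in\mathcal B$ and a given call fails is at most twice the filter's failure probability. All calls succeed, with $g\in\mathcal B$, except with probability $0.01+(N+1)/(10N)\le0.16$.

**The answers determine (10).** On the enlarged box, $Z_t$ and $1/\pi_t$ are at most $2^{O(N\Lambda)}$. By Equation 2, a successful call yields every $Z_t(g+x\eta h)$ within $2^{O(N\Lambda)-b}$. Since $Z_t$ is homogeneous of degree $N$,

$$\sum_{x=0}^N(-1)^{N-x}\binom Nx Z_t(g+x\eta h)=N!\,\eta^NZ_t(h).$$

We obtain $Z_t(h)$ within $2^N\eta^{-N}2^{O(N\Lambda)-b}$. This is below $1/2$ when $C$ is large, so rounding recovers the integers (10).

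It suffices to generate the sample to $\operatorname{poly}(b)$ digits. The rounded inputs then agree with those of an ideal sample unless some ratio falls extremely close to a rounding boundary, which has probability below $0.01$. The remaining work is $\operatorname{poly}(b)$ per slice. This proves Theorem 3. ∎

### 4.4 Consequences

**Corollary 4.** *Assume randomized SETH, and let $0<\varepsilon<1$.*

*(a) There is a $c$ such that no $O(M^{2-\varepsilon})$-time algorithm succeeds on the reference models of complete binary trees with $N\le c\log M$ at precision $b=\lceil c\log^2M\rceil$. The same holds for stars.*

*(b) For each $N$, let $T_N$ be an $N$-node tree constructible in time $\operatorname{poly}(N)$, and suppose $\log\kappa(T_N)/\log N\to\infty$. No $b$-bit filter with running time $M^{2-\varepsilon}\operatorname{poly}(N,b)$ succeeds on the reference models of these trees.*

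*Proof.* Choose $c'$ so that dimension $d=\lceil c'\log m\rceil$ excludes time $O(m^{2-\varepsilon/2})$.

For (a), take the smallest tree of the given kind with at least $4d$ leaves. Then $\log\kappa\ge4d$ and $N=O(\log m)$. Theorem 3 would solve Orthogonal Vectors in time $m^{2-\varepsilon}\operatorname{polylog}m$.

For (b), take $N=\lceil m^\gamma\rceil$ for a small constant $\gamma>0$. For large $m$ we have $\log\kappa(T_N)\ge4d$. Theorem 3 would give time $m^{2-\varepsilon}N^{O(1)}$, which is $O(m^{2-\varepsilon/2})$ if $\gamma$ is small enough. ∎

## 5 Tightness of the bounds

### 5.1 Dependence on the tree

**Proposition 5.** *For every tree and all hazards, there is an exact online filter that returns all $N$ marginals with $O(N^2\kappa)$ operations per slice. It solves $b$-bit filtering in time $M\kappa\operatorname{poly}(N,b)$.*

We update one variable at a time, as in the frontier algorithm [12], and use the fact that a node that is still off separates the tree. This separation is also used for epidemics on trees [14]. Set functions that factor over connected components appear in [10].

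*Proof.* Let $w(S)$ be the posterior probability that exactly $S\subseteq V$ is on, divided by the probability that nothing is on. Advance the nodes to the new slice one at a time, parents first. Let $\theta=p_v$ if the parent of $v$ is in $S$, and $\theta=q_v$ otherwise. Advancing $v$ and absorbing its observation gives

$$w'(S)=\frac1{1-q_v}\begin{cases}(1-\theta)\,w(S)&v\notin S,\\ \lambda_v^t\big(w(S)+\theta\,w(S\setminus\{v\})\big)&v\in S.\end{cases}\tag{12}$$

Call $w$ *multiplicative* if $w(S)$ is the product of its values on the connected components of $S$. This holds initially, when $w(S)=[S=\emptyset]$. At most one component of $S$ meets $\{v,\mathrm{pa}(v)\}$. The other components keep their values and factor out of (12), so $w'$ is multiplicative as well.

It is thus enough to store $w$ on connected sets. There are at most $N\kappa$ of them, because a connected set is determined by its top node and its closure under taking parents. Equation 12 costs $O(1+c_v)$ operations per set, so a slice costs $O(N^2\kappa)$.

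For the marginals, take a copy of $w$ and apply $w(S)\leftarrow w(S)+[v\in S]\,w(S\setminus\{v\})$ for each $v$ in turn. These steps preserve multiplicativity for the same reason and have the same cost. They produce $\bar w(S)=\sum_{S'\subseteq S}w(S')$, and $P(X_v^t=0\mid O^{1:t})=\bar w(V\setminus\{v\})/\bar w(V)$.

Finally, suppose that each update rounds every entry by a factor within $e^{\pm\delta}$. All coefficients are nonnegative. By induction, after $k$ updates the entry of $S$ is correct within a factor $e^{\pm k|S|\delta}$. Floating-point numbers of $O(b)$ bits therefore suffice. ∎

With Theorem 2 and the smoother of [15], this places the optimal cost of slice $t$ between $\min(\lfloor(t-1)/N\rfloor,\kappa)$ and $O(\min(Nt,N^2\kappa))$ for almost all hazards and evidence. It also shows that Corollary 4(b) cannot extend to families with polynomially bounded $\kappa$.

### 5.2 Dependence on the precision

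**Proposition 6.** *Suppose every node has at most two hidden children. There is a $b$-bit filter that succeeds on the reference model in time $M\,2^{O(\sqrt b)}\operatorname{poly}(N,b)$.*

For $N=O(\log M)$ and $b=o(\log^2M)$ this time is $M^{1+o(1)}$. The precision in Corollary 4(a) for binary trees is therefore of optimal order.

*Proof.* Let $K=\lceil\sqrt{b+2\log N+10}\,\rceil=O(\sqrt b)$ and $R=2^{K+3}$. If $R>M$, restart the smoother in every slice. Otherwise split $\{0,\dots,M-1\}$ into at most $R$ blocks of length at most $2M/R$.

Let $E$ be the event that some connected set of $K+1$ nodes has all its changepoints in one block. There are at most $N4^{K+1}$ connected sets of this size. Given the changepoints of the nodes before it in topological order, a node's changepoint falls in a given block with probability at most $2/R$. Hence

$$P(E)\le RN(8/R)^{K+1}=8N2^{-K^2}.$$

The sequence $P(E\mid O^{1:t})$ is a nonnegative martingale. By Doob's maximal inequality, it stays below $2^{-b-2}$ except with probability $32N2^{b-K^2}\le1/(20N)$.

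At time $t$ we discard the trajectories in which $E$ has already occurred. This changes $\pi_t$ by at most $P(E\mid O^{1:t})$, which is at most $2^{-b-1}$ even after the inputs are rounded.

It remains to compute the truncated sum $Z_t$. Let blocks $1,\dots,B$ cover $\{0,\dots,t-1\}$, the last one possibly in part. For a connected set $S$ with $|S|\le K$, let $W_i(S)$ be the sum of $\prod_{v\in S}pg_v^{j_v}$ over monotone maps from $S$ to block $i$, and put $W_i(\emptyset)=1$.

When a time $s$ joins the last block, we process the nodes $v$ with parents first. For each $S$ that contains $v$ but no child of $v$, we add $pg_v^sW_B(S\setminus\{v\})$ to $W_B(S)$.

Let $H_v(i)$ be the retained weight of the subtree at $v$, given that $j_v$ lies in block $i$ or later, or equals $t$. Then $H_v(B+1)$ is the product of $g_u^t$ over that subtree. Separating out the connected set that shares a block with $v$ gives

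$$H_v(i)=H_v(i+1)+\sum_{\substack{S\text{ connected with top }v\\|S|\le K}}W_i(S)\prod_{\substack{u\notin S\\ \mathrm{pa}(u)\in S}}H_u(i+1).$$

The truncated sum is $H_r(1)$, and we substitute it in Equation 2. A slice takes $O(NRK4^K)=N2^{O(\sqrt b)}$ operations. There is no subtraction, so $O(b)$-bit arithmetic keeps the remaining error below $2^{-b-1}$. ∎

## 6 Conclusions and future work

The linear-time smoother for persistent causal trees has no general counterpart for exact filtering. For almost all parameters, an online filter in real arithmetic can gain at most a factor polynomial in $N$ over the better of two methods: restarting the smoother, or keeping one number per subtree. Under randomized SETH, the quadratic cost on binary trees survives batching, randomization and typical evidence, once about $\log^2M$ bits are required.

These results concern exact and high-precision answers. They do not exclude fast filters of modest accuracy, and Proposition 6 gives one. They also assume a sensor on every hidden variable, and sparser sensor placements may be easier.

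Two quantitative questions remain. For general trees, our online bounds differ by a factor of order $N^2$. For offline algorithms, the exponent of $\kappa$ is open, and fast matrix multiplication might bring it below one.

## References

[1] S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 2013.

[2] A. A. Amini and X. Nguyen. Sequential detection of multiple change points in networks: a graphical model approach. arXiv:1207.1687.

[3] A. A. Amini and X. Nguyen. Bayesian inference as iterated random functions with applications to sequential inference in graphical models. arXiv:1311.0072.

[4] A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NIPS*, 2017.

[5] M. Ball, A. Rosen, M. Sabin and P. N. Vasudevan. Average-case fine-grained hardness. *STOC*, 2017.

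[6] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

[7] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] M. V. Catalisano, A. V. Geramita and A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and its Applications*, 2002.

[9] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 1957.

[10] M. Drton and T. S. Richardson. Binary models for marginal independence. arXiv:0707.3794.

[11] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.

[12] K. P. Murphy. *Dynamic Bayesian Networks: Representation, Inference and Learning*. PhD thesis, UC Berkeley, 2002.

[13] V. Raghavan and V. V. Veeravalli. Quickest change detection of a Markov process across a sensor array. arXiv:0812.3742.

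[14] K. J. Sharkey, I. Z. Kiss, R. R. Wilkinson and P. L. Simon. Exact equations for SIR epidemics on tree graphs. arXiv:1212.2172.

[15] T. Šingliar and D. H. Dash. Efficient inference in persistent Dynamic Bayesian Networks. *UAI*, 2008. arXiv:1206.3289.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
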